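\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathcal{R}}
\newcommand{\codim}{\operatorname{codim}}
\newcommand{\Ima}{\operatorname{Im}}

\title{Universal Controllable Sequences for Switched Linear Control Systems with Invertible Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask how long a switching sequence must be in order to be controllable, at once, for all controllable discrete-time switched linear systems with $n$ states and $m\geq 2$ invertible modes. We prove that every such sequence has length $\Omega(m^2n^3)$, even if only single-input systems defined by permutation matrices are considered. This is tight up to a logarithmic factor for sparse systems, whose matrices have $O(mn)$ nonzero entries in total: with high probability, one random sequence of length $O(m^2n^3\log(mn))$ works for all of them. Without sparsity we obtain the upper bound $O(m^2n^4\log(mn))$. The construction behind the lower bound also shows that universal traversal sequences for $d$-regular graphs on $n$ vertices have length $\Omega(dn^3)$ when $3\leq d\leq n/50$. This is within a factor $\log n$ of the classical upper bound.
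\end{abstract}

\section{Introduction}

We consider discrete-time switched linear control systems in $\mathbb{R}^n$,
\begin{equation}\label{sys}
x_t=A_{i_t}x_{t-1}+B_{i_t}u_t,\qquad t\geq 1,
\end{equation}
where $i_t$ selects one of $m$ modes $(A_i,B_i)$. A switching sequence is \emph{controllable} if, along it, the inputs can steer the origin to any prescribed final state. Such a sequence is normally computed from the matrices. Here it has to be chosen before the matrices are known, as when a schedule of actuators or communication links is fixed independently of the plant. We call a sequence \emph{universal} for a class of controllable systems if it is controllable for every member of the class, and we look for the minimal length of universal sequences.

For a given system, the existence of a controllable sequence goes back to Stanford and Conner~\cite{SC}. Estimates of its length and explicit constructions can be found in~\cite{CS,GSL}. Mason and Girard~\cite{MG} proved that $n(n+1)/2$ steps suffice when the $A_i$ are invertible, and that this is optimal for $m\geq n$. In all these works the sequence depends on the system. Concatenating all sequences of length $n(n+1)/2$ gives a universal one, of exponential length, and we know of no published polynomial bound. Two related notions are pathwise controllability~\cite{BE}, where all long sequences are required to be controllable for one system, and the universal inputs of observability theory~\cite{Sontag}.

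For permutation matrices, our question is close to an old problem on graphs. A universal traversal sequence is a list of edge labels that leads a walker through all vertices of every connected labelled $d$-regular graph on $n$ vertices. Aleliunas, Karp, Lipton, Lov\'asz and Rackoff~\cite{AKLLR} proved that such sequences of polynomial length exist, and the bound $O(dn^3\log n)$ is due to Kahn, Linial, Nisan and Saks~\cite{KLNS}. Borodin, Ruzzo and Tompa~\cite{BRT} obtained the lower bound $\Omega(d^2n^2)$ for $3\leq d\leq n/3-2$. For fixed $d\geq3$, the exponent of $n$ in the lower bound was then raised to $2.29$ by Tompa~\cite{Tompa}, to $2.43$ by Buss and Tompa~\cite{BT} and to $2.51$ by Dai and Flannery~\cite{DF}. The last value is the best one known to us.

We state our results for controllability. Transposing the matrices and reversing the sequences gives their counterparts for observability.

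The paper is organized as follows. In Section~\ref{sec:universal} we estimate the probability that a random sequence is not controllable, and we state the main theorem. For $m\geq2$ invertible modes, universal sequences have length $\Omega(m^2n^3)$, and length $O(Nmn^2\log(mn))$ suffices for systems with at most $N$ nonzero entries. The two bounds agree up to the logarithm when $N=O(mn)$, while for dense matrices a further factor $n$ separates them. The lower bound, which is the main contribution, is proved in Section~\ref{sec:lower}. In Section~\ref{sec:uts} the same construction gives the lower bound $\Omega(dn^3)$ for universal traversal sequences when $3\leq d\leq n/50$, so that the exponent of $n$ is exactly $3$ for each fixed $d\geq3$. Singular modes are discussed in Section~\ref{sec:degenerate}, and open questions in Section~\ref{sec:conclusion}.

{\bf Notations:} We write $\Sigma=\{1,\dots,m\}$, and $\Sigma^t$ for the set of sequences of length $t$. The length of $w$ is $|w|$, and $ww'$ is a concatenation. A \emph{factor} of $w$ is a block of consecutive symbols of $w$. For $w=i_1\cdots i_t$ we set $A_w=A_{i_t}\cdots A_{i_1}$. The codimension of a subspace $W\subseteq\mathbb{R}^n$ is $\codim W$. The field with two elements is $\mathbb{F}_2$, and $\langle\cdot,\cdot\rangle$ is the standard bilinear form on $\mathbb{F}_2^F$, for a finite set $F$. The number of elements of $F$ is $|F|$.

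\section{Universal sequences of minimal length}
\label{sec:universal}

Until Section~\ref{sec:degenerate} we assume that $m\geq 2$ and that all the $A_i$ are invertible. The matrices $B_i$ may have any number of columns. The states reached from the origin along $w=i_1\cdots i_t$ form the subspace
\[
\R(w)=\Ima C_w,\qquad C_w=(A_{i_t}\cdots A_{i_2}B_{i_1},\ \dots,\ A_{i_t}B_{i_{t-1}},\ B_{i_t}),
\]
with $\R(w)=\{0\}$ if $w$ is empty. Thus $w$ is controllable when $\R(w)=\mathbb{R}^n$. We have
\begin{equation}\label{concat}
\R(ww')=A_{w'}\R(w)+\R(w').
\end{equation}
By invertibility, a sequence is therefore controllable as soon as one of its factors is. The system is called controllable if it has a controllable sequence. By~\cite[Theorems 1 and 2]{MG}, this happens if and only if no proper subspace contains every $\Ima B_i$ and is invariant under every $A_i$.

\subsection{Controllability under random switching}

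For a given system, let $\rho_t$ be the proportion of sequences in $\Sigma^t$ that are not controllable. Set
\[
\omega=\frac{\pi}{2n+1},\qquad \lambda=1-\frac{2(1-\cos\omega)}{m}.
\]

\begin{theorem}\label{th:random}
Let $m\geq 2$ and $n\geq1$.
\begin{itemize}
\item[1.] For every controllable system~\eqref{sys} with invertible matrices $A_i$,
\[
\rho_t\leq (n+1)\exp\Big(-\frac{t}{2mn^2}\Big)\qquad\text{and}\qquad \limsup_{t\to\infty}\rho_t^{1/t}\leq\lambda .
\]
\item[2.] There is such a system for which $\rho_t\geq\lambda^t$ for all $t$.
\end{itemize}
\end{theorem}

The estimate does not involve the entries of the matrices, and this is what will allow us to treat all systems together. For permutation matrices it is a familiar kind of bound on hitting times of random walks. To handle arbitrary matrices we adapt the concave-majorant method of Lov\'asz and Simonovits~\cite{LS}, with subspaces in place of sets of vertices.

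For integers $r\geq0$ let $h(r)=\sin(\omega\min\{r,n\})$. This function is nondecreasing and concave, and $h(0)=0$. Since $\sin(\omega(n+1))=\sin(\omega n)$, it satisfies
\begin{equation}\label{eigen}
h(r-1)+h(r+1)=2\cos\omega\; h(r),\qquad 1\leq r\leq n.
\end{equation}

\begin{lemma}\label{l:green}
Assume that~\eqref{sys} is controllable. If $0<z<1/\lambda$, then
\[
\sum_{t\geq0}z^t\rho_t\leq\frac{n}{1-z\lambda}.
\]
\end{lemma}

\begin{proof}
Fix $T\geq0$. For a subspace $W$, define
\[
f_t(W)=m^{-t}\sum_{w\in\Sigma^t}\codim(W+\R(w)),\qquad G(W)=\sum_{t=0}^Tz^tf_t(W).
\]
As $\rho_t\leq f_t(\{0\})$, it is enough to bound $G(\{0\})$.

We need two properties of $G$. First, the spaces $W+\R(w)$ and $W'+\R(w)$ have sum $W+W'+\R(w)$, and their intersection contains $(W\cap W')+\R(w)$. The dimension formula then gives
\begin{equation}\label{supermod}
G(W)+G(W')\leq G(W+W')+G(W\cap W').
\end{equation}
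Second, put $W_i=A_i^{-1}(W+\Ima B_i)$. By~\eqref{concat}, $W+\R(wi)=A_i(W_i+\R(w))$. Hence $f_{t+1}(W)=\frac1m\sum_if_t(W_i)$, and
\begin{equation}\label{subsol}
G(W)\leq\codim W+\frac zm\sum_{i=1}^mG(W_i).
\end{equation}

The function $G$ takes finitely many values, and $G(\mathbb{R}^n)=0$. Choose a proper subspace $W$ maximizing $G(W)/h(\codim W)$. Let $c$ be this maximum and let $r=\codim W$. Since $\codim W_i\leq r$, we have $G(W_i)\leq c\,h(r)$ for every $i$.

For at least one mode this can be improved. If $W_i=W$ for all $i$, then $W$ contains every $\Ima B_i$ and is invariant under every $A_i$, contrary to controllability. So $W_i\neq W$ for some $i$. As $\dim W_i\geq\dim W$, there is $j\geq1$ such that
\[
\codim(W+W_i)=r-j,\qquad\codim(W\cap W_i)\leq r+j.
\]
For this $i$, inequality~\eqref{supermod}, the concavity of $h$ and~\eqref{eigen} yield
\[
G(W_i)\leq c\big(h(r-j)+h(r+j)-h(r)\big)\leq c\,(2\cos\omega-1)\,h(r).
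\]
Inserting these bounds in~\eqref{subsol}, we get $c\,h(r)\leq r+z\lambda c\,h(r)$. Finally $h(n)/n\leq h(r)/r$ by concavity, so that $G(\{0\})\leq c\,h(n)\leq n/(1-z\lambda)$.
\end{proof}

All our lower bounds use systems of the following kind. Let $\sigma_1,\dots,\sigma_m$ be permutations of a set $X$ of $n$ \emph{vertices}, and fix $v^*\in X$ and $i^*\in\Sigma$. The associated \emph{permutation system} has the canonical basis $(e_v)_{v\in X}$ and the matrices
\[
A_ie_v=e_{\sigma_i(v)},\qquad B_{i^*}=e_{v^*},\qquad B_i=0\ \text{ for } i\neq i^*.
\]
Given $w=i_1\cdots i_\ell$, we place a \emph{token} on each vertex at time $0$ and move it according to $v_t=\sigma_{i_t}(v_{t-1})$. At all times each vertex carries exactly one token.

\begin{lemma}\label{l:perm}
If the $\sigma_i$ generate a transitive group, the permutation system is controllable. If some token satisfies $(v_t,i_t)\neq(v^*,i^*)$ for $1\leq t\leq\ell$, then $w$ is not controllable.
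\end{lemma}

\begin{proof}
Under transitivity, an invariant subspace containing $e_{v^*}$ contains every $e_v$. For the second claim, let $x_0=0$. By induction, the coordinate of $x_t$ indexed by $v_t$ is zero for all $t\leq\ell$, whatever the inputs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:random}]
The bound on the upper limit follows at once from Lemma~\ref{l:green}. For the other bound, let $\delta=1-\lambda$ and $z=(1-\delta/2)^{-1}$, so that $1-z\lambda=z-1$. Since $\rho_t$ is nonincreasing, Lemma~\ref{l:green} gives $\rho_t(z^{t+1}-1)\leq n$. Thus
\[
\rho_t\leq(n+1)z^{-t-1}\leq(n+1)e^{-\delta t/2}.
\]
Using $\sin y\geq 3y/\pi$ on $[0,\pi/6]$, we find
\[
\delta=\frac4m\sin^2\frac\omega2\geq\frac{9}{m(2n+1)^2}\geq\frac1{mn^2},
\]
which proves Item 1.

For Item 2, take $X=\{1,\dots,n\}$ and $v^*=i^*=1$. Let $\sigma_1$ exchange $2j$ and $2j+1$, and let $\sigma_2$ exchange $2j-1$ and $2j$, whenever both belong to $X$. The other permutations are the identity. Follow the token starting at $n$ along a uniformly random sequence. Put $Y_t=h(v_t)$ as long as $(v_t,i_t)=(1,1)$ has not occurred, and $Y_t=0$ from then on. By~\eqref{eigen}, $\mathbb{E}Y_{t+1}=\lambda\,\mathbb{E}Y_t$. Since $Y_t\leq h(n)=Y_0$, the probability that $Y_t\neq0$ is at least $\lambda^t$, and Lemma~\ref{l:perm} applies.
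\end{proof}

\subsection{Minimal length of universal sequences}

Let $\mathcal{S}(n,m,N)$ be the class of controllable systems~\eqref{sys} with invertible $A_i$ such that the matrices $A_i$ and $B_i$ have at most $N$ nonzero entries altogether. This class is empty unless $N>mn$. We denote by $\mathcal{U}(n,m,N)$ the minimal length of a sequence universal for it, and by $\mathcal{U}(n,m)$ the same quantity with no restriction on the entries.

Deleting dependent columns of $B_i$ and adding zero columns does not change the spaces $\R(w)$. We may thus assume that each $B_i$ is $n\times n$. In particular $\mathcal{U}(n,m)=\mathcal{U}(n,m,2mn^2)$.

\begin{theorem}\label{th:main}
Let $m,n\geq2$ and $mn<N\leq2mn^2$.
\begin{itemize}
\item[1.] For some $t\leq74\,Nmn^2\ln(mn)$, all but a proportion $2^{-N}$ of the sequences in $\Sigma^t$ are universal for $\mathcal{S}(n,m,N)$. In particular
\[
\mathcal{U}(n,m)\leq148\,m^2n^4\ln(mn).
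\]
\item[2.] Let $n\geq72$. For every sequence $w$ with $|w|<10^{-7}m^2n^3$, there is a permutation system in $\mathcal{S}(n,m,mn+1)$ for which $w$ is not controllable.
\end{itemize}
Consequently, if $n\geq 72$ and $N\leq Cmn$, then
\[
10^{-7}\,m^2n^3\leq\mathcal{U}(n,m,N)\leq74\,C\,m^2n^3\ln(mn).
\]
\end{theorem}

Item 2 concerns every sequence, however it is designed. For sparse systems, then, no design improves on random switching by more than a logarithmic factor. The comparison with the bound $n(n+1)/2$ of~\cite{MG} shows the cost of not knowing the matrices. We have made no attempt to optimize the constants.

We prove Item 1 here and Item 2 in the next section. The proof of Item 1 follows the union bound of~\cite{AKLLR}. As the class of systems is infinite, we count zero patterns instead of systems, in the spirit of~\cite{HS}, and use the double sampling argument of~\cite{VC}. We need the following result of R\'onyai, Babai and Ganapathy~\cite{RBG}.

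\begin{lemma}\label{l:rbg}
Let $P_1,\dots,P_M$ be real polynomials of degree at most $D$ in $N$ variables. As $\theta$ ranges over $\mathbb{R}^N$, the set $\{j\mid P_j(\theta)=0\}$ takes at most $\binom{MD+N}{N}\leq(MD+1)^N$ values.
\end{lemma}

\begin{proof}[Proof of Item 1 of Theorem~\ref{th:main}]
Set $\kappa=mn\geq4$ and
\[
\ell=\lceil36\,mn^2\ln\kappa\rceil,\qquad\varepsilon=\kappa^{-17},\qquad r=2N,\qquad M=r/\varepsilon .
\]
By Theorem~\ref{th:random}, $\rho_\ell\leq(n+1)\kappa^{-18}\leq\varepsilon$ for every system in the class. We identify a system with the vector $\theta\in\mathbb{R}^{2mn^2}$ of its entries. A sequence $w\in\Sigma^\ell$ fails to be controllable exactly when the polynomial $P_w(\theta)=\det(C_wC_w^\top)$ vanishes, and $P_w$ has degree at most $D=2n\ell$.

Draw $w_1,\dots,w_M$ independently and uniformly from $\Sigma^\ell$, and put
\[
J(\theta)=\{j\leq M\mid P_{w_j}(\theta)=0\}.
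\]
Let $E$ be the event that $w_1\cdots w_r$ is not universal. Let $E'$ be the event that some $\theta$ with at most $N$ nonzero entries satisfies $\{1,\dots,r\}\subseteq J(\theta)$ and $|J(\theta)|\leq3r$.

On $E$ we can choose, as a function of $w_1,\dots,w_r$, a system $\theta$ of the class for which none of these $r$ sequences is controllable. Given $w_1,\dots,w_r$, the expected number of further elements of $J(\theta)$ is at most $\varepsilon M=r$. Markov's inequality gives $\mathbb{P}(E')\geq\mathbb{P}(E)/2$.

To bound $\mathbb{P}(E')$, we apply Lemma~\ref{l:rbg} on each coordinate subspace of dimension $N$. For fixed $w_1,\dots,w_M$, there are at most $(2mn^2(MD+1))^N$ sets $J(\theta)$ to consider. The distribution of the sample is invariant under reordering, so we may replace $\{1,\dots,r\}$ by an independent, uniformly random subset of $\{1,\dots,M\}$ of size $r$. This subset lies in a given set of size at most $3r$ with probability at most $(3r/M)^r=(3\varepsilon)^{2N}$. Therefore
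\[
\mathbb{P}(E)\leq2\big(18\,\varepsilon^2mn^2(MD+1)\big)^N\leq2\big(288\,\varepsilon\,m^2n^5\ell\big)^N,
\]
where we used $MD+1\leq8Nn\ell/\varepsilon$ and $N\leq2mn^2$. Now $m^2n^5\leq\kappa^5$ and $\ell\leq37\,mn^2\ln\kappa\leq37\kappa^3$. The last bracket is thus at most $10656\,\kappa^{-9}<1/4$, and $\mathbb{P}(E)\leq2^{-N}$. It remains to take $t=r\ell$.
\end{proof}

\section{The cubic lower bound}
\label{sec:lower}

Given a sequence $w$, we have to build a permutation system in which one token never meets the input. The construction has two stages. The first produces a graph with about $n$ vertices that an average token needs about $mn^2$ steps to cross. The second uses about $mn$ binary choices to render the same number of crossings useless.

The second stage is the method of Borodin, Ruzzo and Tompa~\cite{BRT}. Combining it with a graph that is slow to cross is also the plan of~\cite{BRT,Tompa,BT,DF}. The improvement lies in the first stage, where we count the crossings of all tokens together. Unlike the count for one token, this total does not depend on what is attached to the ends of the graph. The idea of such a count, and of averaging it over two-fold covers, comes from the study of groups of intermediate growth. See Bartholdi, Nekrashevych and Zheng~\cite[Section 3]{BNZ}, and~\cite{recent} for recent progress on that subject.

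Until the proof of the theorem we assume $m\geq3$. We fix $w$ and rename the symbols so that $1$ occurs at most $|w|/m$ times.

An \emph{$m$-graph} is a finite set of vertices with permutations $\sigma_1,\dots,\sigma_m$ such that $\sigma_i^2=\mathrm{id}$. Each orbit of $\sigma_i$ is viewed as an edge with label $i$, which is a loop if the orbit has one element. At time $t$, each token crosses the edge with label $i_t$ at its current vertex. We call an $m$-graph \emph{separated} if $\sigma_1(v),\dots,\sigma_m(v)$ are distinct for every $v$. This property is needed only in Section~\ref{sec:uts}.

A \emph{link} is a connected $m$-graph $X$ with two distinguished vertices $p\neq q$ fixed by $\sigma_1$. The loops with label $1$ at $p$ and $q$ are its \emph{ports}. A \emph{passage} is a piece of the trajectory of a token that begins by crossing one port, ends by crossing the other, and crosses no port in between. Let $\tau(X)$ be the total number of passages along $w$, for all tokens and in both directions. Since each vertex carries one token, a passage is determined by its direction and its initial time, and also by its direction and its final time. In particular,
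\begin{equation}\label{tau0}
\tau(X)\leq2|w|/m.
\end{equation}

Both stages use the same operation. Let $X$ be a link, and let $Z$ be a connected $m$-graph with a vertex $z$ fixed by $\sigma_1$. We form $X+Z$ from the disjoint union by letting $\sigma_1$ exchange $q$ and $z$. The new edge is called the \emph{bridge}. While a token of $X+Z$ is in $X$, it moves as a token of $X$ does, with a crossing of the bridge in the role of a crossing of the port at $q$.

Choose a spanning tree of $Z$. Let $F$ be the set of edges of $Z$ other than those of the tree and the loop replaced by the bridge. As $Z$ has at least $m|Z|/2$ edges and $m\geq3$,
\begin{equation}\label{free}
|F|\geq m|Z|/2-|Z|\geq m|Z|/6.
\end{equation}
Given $\varphi\in\mathbb{F}_2^F$, extend it by zero to the other edges of $X+Z$. We define an $m$-graph $X^\varphi$ on $(X+Z)\times\mathbb{F}_2$ by
\[
\sigma_i(v,s)=\big(\sigma_i(v),\,s+\varphi(e)\big),
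\]
where $e$ is the edge with label $i$ at $v$. We call $s$ the \emph{sheet}. Each sheet is connected, because $X+Z$ remains connected without the edges of $F$. Hence, for $\varphi\neq0$, the graph $X^\varphi$ is a link with distinguished vertices $(p,0)$ and $(p,1)$. If $X$ and $Z$ are separated, so are $X+Z$ and $X^\varphi$.

To a piece of trajectory in $X+Z$ we attach its \emph{parity vector} $\gamma\in\mathbb{F}_2^F$, which counts modulo $2$ the crossings of each edge of $F$. When this piece is lifted to $X^\varphi$, the sheet changes by $\langle\varphi,\gamma\rangle$.

\begin{lemma}\label{l:halve}
There is $\varphi\neq0$ such that
\[
\tau(X^\varphi)\leq\frac{\tau(X)}{2(1-2^{-|F|})}.
\]
\end{lemma}

\begin{proof}
Call \emph{excursion} a piece of trajectory in $X+Z$ that goes from one crossing of the port at $p$ to the next crossing of this port by the same token. Each excursion has two lifts to $X^\varphi$. They are both passages if its parity vector $\gamma$ satisfies $\langle\varphi,\gamma\rangle=1$, and neither is a passage otherwise. All passages of $X^\varphi$ arise in this way.

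An excursion with $\gamma\neq0$ enters $Z$. Its part up to the first crossing of the bridge gives a passage of $X$ from $p$ to $q$, with the same initial time. Its part from the last crossing of the bridge gives a passage from $q$ to $p$, with the same final time. Different excursions have different initial times and different final times. So at most $\tau(X)/2$ excursions have $\gamma\neq0$.

Choose $\varphi$ uniformly among the nonzero vectors. For $\gamma\neq0$, the probability that $\langle\varphi,\gamma\rangle=1$ is $2^{|F|-1}/(2^{|F|}-1)$. The expectation of $\tau(X^\varphi)$ is then at most
\[
2\cdot\frac{\tau(X)}2\cdot\frac{2^{|F|-1}}{2^{|F|}-1},
\]
which is the stated bound.
\end{proof}

\begin{lemma}\label{l:hide}
If $\tau(X)<|F|\cdot|X+Z|$, there is $\varphi\neq0$ such that some token of $X^\varphi$ never crosses the port at $(p,1)$.
\end{lemma}

\begin{proof}
We call a time $t$ \emph{critical} for a token of $X+Z$ if two conditions hold. The token crosses the port at $p$ at time $t$, and it has been in $Z$ since its previous crossing of this port (or since time $0$, if there was none). Its trajectory from the last crossing of the bridge then gives a passage of $X$ from $q$ to $p$ with final time $t$. A time is critical for at most one token, so there are at most $\tau(X)$ critical times in all. Hence some token has fewer than $|F|$ of them.

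Let $\gamma_t$ be the parity vector of the trajectory of this token from time $0$ to time $t$. Choose $\varphi\neq0$ with $\langle\varphi,\gamma_t\rangle=0$ at all its critical times. This is possible, since there are fewer equations than unknowns. At any other crossing of the port at $p$, the vector $\gamma_t$ has not changed since the previous crossing, or it is zero if there was none. Thus $\langle\varphi,\gamma_t\rangle=0$ at every crossing. The lift of the token that starts in sheet $0$ has the required property.
\end{proof}

We now combine the two lemmas, taking an arbitrary link as a building block.

\begin{lemma}\label{l:main}
Let $Q$ be a link with $b$ vertices, let $k\geq0$ be an integer, and assume that
\[
|w|<\frac{m^2b^2\,8^k}{24}.
\]
Then there is a connected $m$-graph with at most $12\,b\,2^k$ vertices in which some token never crosses some loop. If $Q$ is separated, this graph can be taken separated.
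\end{lemma}

\begin{proof}
Let $Z_j$ be the chain of $j$ copies of $Q$, where $\sigma_1$ exchanges the vertex $q$ of each copy with the vertex $p$ of the next. We take as $z$ the vertex $p$ of the first copy. By~\eqref{free}, the set $F$ associated with $Z_j$ satisfies $|F|\geq mbj/6\geq j$.

Start with $X_0=Q$. For $j=1,\dots,k$, let $X_j$ be the link given by Lemma~\ref{l:halve} applied to $X_{j-1}$ and $Z_j$. Then $|X_j|=2(|X_{j-1}|+jb)$, so that
\[
b\,2^k\leq|X_k|=b\,2^k\Big(1+\sum_{j=1}^kj\,2^{1-j}\Big)\leq5\,b\,2^k.
\]
Moreover $\prod_{j\geq1}(1-2^{-j})\geq\frac12\big(1-\sum_{j\geq2}2^{-j}\big)=\frac14$. Together with~\eqref{tau0}, this gives
\[
\tau(X_k)\leq\frac{4\,\tau(Q)}{2^k}\leq\frac{8|w|}{m\,2^k}<\frac{mb\,2^k}{6}\cdot b\,2^{k+1}.
\]
Finally take $Z=Z_{2^k}$. We have $|F|\geq mb\,2^k/6$ and $b\,2^{k+1}\leq|X_k+Z|\leq6\,b\,2^k$. Lemma~\ref{l:hide} applies to $X_k$ and $Z$, and it provides the required graph. Every step of the construction preserves separation.
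\end{proof}

\begin{proof}[Proof of Item 2 of Theorem~\ref{th:main}]
We first find permutations acting transitively on at most $n$ vertices, a vertex $v^*$ fixed by some $\sigma_{i^*}$, and a token that is never at $v^*$ when $i^*$ is applied.

Let $m\geq3$, and choose $k$ with $24\cdot2^k\leq n<48\cdot2^k$. Let $Q$ consist of two vertices, exchanged by $\sigma_2$ and fixed by the other permutations. We have
\[
|w|<10^{-7}m^2n^3<\frac{m^2n^3}{6\cdot48^3}<\frac{m^2\,8^k}6,
\]
so Lemma~\ref{l:main} with $b=2$ gives what we need.

Let $m=2$, and choose $k$ with $72\cdot2^k\leq n<144\cdot2^k$. Read $w$ with a counter $j\in\{1,2,3\}$ that starts at $1$ and advances cyclically at each symbol $1$. Writing down the value of the counter at each symbol $2$, we obtain a sequence $w'$ over three symbols with
\[
|w'|\leq|w|<4\cdot10^{-7}n^3<\frac{9\cdot8^k}6 .
\]
As above, Lemma~\ref{l:main} gives a connected $3$-graph $X$ with at most $24\cdot2^k$ vertices, and a token that along $w'$ never crosses a certain loop. Let this loop have label $j_0$ and vertex $v$. On $X\times\{1,2,3\}$, let the symbol $1$ advance the counter, and let the symbol $2$ map $(y,j)$ to $(\sigma_j(y),j)$. This action is transitive. Along $w$, the corresponding token with initial counter $1$ is never at $v^*=(v,j_0)$ when $i^*=2$ is applied.

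In both cases, we now add new vertices so as to have exactly $n$. We let $\sigma_{i^*}$ permute $v^*$ and the new vertices cyclically, and we let the other permutations fix the new vertices. The action remains transitive, and the trajectory of our token is unchanged. In particular it never satisfies $(v_t,i_t)=(v^*,i^*)$. By Lemma~\ref{l:perm}, the associated permutation system is controllable, but $w$ is not. This system has $mn+1$ nonzero entries.
\end{proof}

\begin{remark}
Trying several sequences does not help. Suppose that a list of sequences contains a controllable one for each system of $\mathcal{S}(n,m,mn+1)$. Their concatenation is then universal, so for $n\geq72$ their total length is at least $10^{-7}m^2n^3$.
\end{remark}

\section{Universal traversal sequences}
\label{sec:uts}

A \emph{labelling} of a simple $d$-regular graph assigns, at each vertex, the labels $1,\dots,d$ to the incident edges. The two ends of an edge may have different labels. Given a starting vertex, a sequence over $\{1,\dots,d\}$ then defines a walk. The sequence is a \emph{universal traversal sequence} if this walk visits all vertices, for every connected simple $d$-regular graph on $n$ vertices, every labelling and every starting vertex. We denote the minimal length of such a sequence by $U(d,n)$.

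\begin{theorem}\label{th:uts}
If $3\leq d\leq n/50$ and $dn$ is even, then $U(d,n)\geq10^{-7}\,dn^3$.
\end{theorem}

For $n/50<d\leq n/3-2$, the bound $\Omega(d^2n^2)$ of~\cite{BRT} is of the same order. In view of the upper bound $O(dn^3\log n)$ of~\cite{KLNS}, the quantity $U(d,n)$ is therefore determined up to a factor $O(\log n)$ for all $3\leq d\leq n/3-2$ with $dn$ even.

\begin{proof}
Let $|w|<10^{-7}dn^3$, and rename the labels so that $1$ is a least frequent one. Choose $k$ with $50\,d\,2^k\leq n<100\,d\,2^k$. We take $m=d$, and let $Q=\mathbb{Z}/2d\mathbb{Z}$ with
\[
\sigma_i(v)=i-1-v,\qquad i=1,\dots,d.
\]
This $d$-graph is separated. It is connected, since $\sigma_2(\sigma_1(v))=v+1$. It is a link, since $\sigma_1$ fixes $0$ and $d$. With $b=2d$ we have
\[
\frac{m^2b^2\,8^k}{24}=\frac{d^4\,8^k}{6}>\frac{dn^3}{6\cdot10^6}>|w|.
\]
Lemma~\ref{l:main} gives a connected separated $d$-graph $X$ with $|X|\leq24\,d\,2^k$, and a token that never crosses a certain loop, at a vertex $v^*$.

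On $X\times\mathbb{F}_2$, join $(v,s)$ to $(\sigma_i(v),s+1)$ by an edge with label $i$ at both ends. The resulting graph $\widetilde X$ is $d$-regular and has no loops. It has no multiple edges because $X$ is separated, and it is connected because $X$ is connected and has a loop. A lift of our token never crosses the edge between $(v^*,0)$ and $(v^*,1)$.

The integer $n'=n-2|X|$ is at least $2d$, and $dn'$ is even. Hence there is a connected simple $d$-regular graph $H$ on $n'$ vertices, for instance a circulant graph. Label $H$ arbitrarily, and pick an edge $\{y_0,y_1\}$ lying on a cycle. Delete this edge and the uncrossed edge of $\widetilde X$. Then join $(v^*,s)$ to $y_s$ for $s=0,1$, using at each of these four vertices the label that has become free. We obtain a connected simple labelled $d$-regular graph on $n$ vertices. The walk of the lifted token is unchanged, so it never enters $H$.
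\end{proof}

\section{The degenerate case}
\label{sec:degenerate}

Invertibility can be weakened to the condition $\Ima A_i+\Ima B_i=\mathbb{R}^n$ for all $i$. As noted in~\cite[Remark 1]{MG}, a feedback $A_i\mapsto A_i+B_iK_i$ then makes all modes invertible without changing the spaces $\R(w)$. Theorem~\ref{th:random} and the bound on $\mathcal{U}(n,m)$ thus extend to these systems. The feedback may change the number of nonzero entries, so we do not claim the same for the sparse bound.

Some assumption of this kind is necessary. Let mode $i$ consist of the nilpotent shift $e_1\mapsto e_2\mapsto\dots\mapsto e_n\mapsto0$ and the input vector $e_1$, and let all other modes be zero. A sequence is controllable for this system exactly when its last $n$ symbols equal $i$. Then $\rho_t=1-m^{-n}$ for all $t\geq n$. Since $i$ is arbitrary and $m\geq2$, no sequence is universal once all singular modes are allowed.

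\section{Conclusion}
\label{sec:conclusion}

For sparse systems with $m\geq2$ invertible modes, the minimal length of a universal controllable sequence is of order $m^2n^3$, up to a logarithmic factor, and random switching attains it within that factor. The same lower bound method determines the length of universal traversal sequences up to a logarithmic factor for $3\leq d\leq n/50$.

For dense matrices and fixed $m$, we have only shown that the exponent of $n$ lies between $3$ and $4$. Our upper bounds are probabilistic, and we have no explicit universal sequence of comparable length. Finally, our results do not settle the question in~\cite{MG} of the shortest controllable sequence for a known system with few modes.

\end{document}
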